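# The Width of Inductive Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

A factorized exchangeable autoencoder maps a matrix continuously to one vector per row and one per column, and rebuilds the entries from these factors. We ask how wide the factors must be. For every compact semialgebraic family of matrices or tensors whose objects carry identifiers, the answer lies between $\rho$ and $2\lceil\rho\rceil+3$, where $\rho$ is the largest number of degrees of freedom per object in any sub-array. The factor 2 cannot be improved. We then study low rank. First, width $2r+3$ suffices for rank-$r$ matrices of every size, although an inner-product decoder needs width $N/2$ already for $N\times N$ matrices of rank one. Second, without identifiers a second invariant enters, and it can be linear in $N$ at rank one. Third, if the decoder has a polynomial Lipschitz constant, the optimal width at any fixed rank is $\sqrt N$, up to logarithms.

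## 1. Introduction

Consider an $N\times N$ table of ratings of rank one, $X=uv^{\mathsf T}$. One number per user and one per movie describe it, and a singular value decomposition finds them. Hartford et al. (2018) proposed to replace such per-matrix computations by a trained network, the *factorized exchangeable autoencoder* (FEA). Its encoder turns an unseen matrix into row and column factors in a single pass. The width of the factors is left as a hyperparameter.

One might expect the right width to be the rank. However, a network is continuous, and $(u,v)$ and $(-u,-v)$ give the same matrix. No continuous rule chooses between them. Classical embedding theorems avoid such ambiguities by doubling the dimension of the code, but their decoder reads the whole code. A factorization has to recover each entry from just two factors. Storing each row in its own factor achieves this, at width $N$.

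We show that the cost of continuity is nevertheless only a factor of about two. The factors of any set of rows and columns must have room for the degrees of freedom of the submatrix they span. For every family with identifiers, this counting condition is essentially the only obstruction. We also determine what changes when identifiers are withheld or the decoder is restricted.

| Encoder | Decoder | Width at rank one |
|---|---|---|
| discontinuous | inner product | $1$ |
| continuous, with identifiers | inner product | $\Theta(N)$ |
| continuous, with identifiers | $\mathrm{poly}(N)$-Lipschitz | $\tilde\Theta(\sqrt N)$ |
| continuous, with identifiers | continuous | at most $5$ |
| continuous, no identifiers (family of Proposition 3.2) | continuous | $\Theta(N)$ |

Section 2 defines width and states the main theorem for matrices. Section 3 treats low rank and reviews earlier work. Section 4 gives the theorem for tensors and the two propositions behind it.

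## 2. The Width of a Family

An input $x$ is a matrix $X\in\mathbb R^{N\times M}$, possibly with a feature vector for each row and column. A *family* $\mathcal F$ is a nonempty compact semialgebraic set of inputs that is closed under permuting rows and columns. A map that assigns values to rows and columns is *equivariant* if permuting the input permutes the values in the same way.

**Definition 2.1 (width).** An FEA of width $K$ consists of a continuous equivariant encoder, with outputs $z_n(x),w_m(x)\in\mathbb R^K$, and a continuous decoder $g:\mathbb R^K\times\mathbb R^K\to\mathbb R$. It is *$\varepsilon$-accurate* if
$$|g(z_n(x),w_m(x))-X_{nm}|\le\varepsilon\qquad\text{for all }x\in\mathcal F\text{ and all }n,m.$$
The width $K(\mathcal F)$ is the least $K$ for which such an FEA exists for every $\varepsilon>0$.

Two quantities control the width. For a nonempty set $S$ of rows and columns, let $\mathcal F_S$ be the set of submatrices that members of $\mathcal F$ have on $S$. The *density* is
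$$\rho(\mathcal F)=\max_S\frac{\dim\mathcal F_S}{|S|}.$$
A *naming* is a continuous equivariant assignment of points of a compact polyhedron $P$ to the rows and columns, such that no two rows and no two columns of an input receive the same point. The *naming dimension* $\nu(\mathcal F)$ is the least possible $\dim P$. A minimum over an empty set is $\infty$.

**Theorem 2.1.** *Every family satisfies*
$$\rho\;\le\;K\;\le\;2\lceil\rho\rceil+4\nu+3 .$$
*If no member has two equal rows or two equal columns, then also $K\ge\nu$. In that case $K+1=\Theta(\rho+\nu+1)$, with absolute constants.*

Neither bound involves $N$, $M$ or $\varepsilon$. The proofs are in Appendix B.

**Identifiers.** Let $\mathcal M$ be any compact semialgebraic set of matrices. Attach to each row and column its index as a feature, and close under permutations to get a family $\mathcal M^{\rm id}$. Equivariant encoders on $\mathcal M^{\rm id}$ correspond to arbitrary continuous encoders on $\mathcal M$. The indices form a naming, so $\nu=0$ and
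$$\rho\le K(\mathcal M^{\rm id})\le2\lceil\rho\rceil+3. \tag{1}$$

For example, consider a latent variable model $X_{nm}=f(u_n,v_m)$, with $u_n,v_m\in[0,1]^r$ and $f$ continuous and semialgebraic. It has $\rho\le r$, so width $2r+3$ suffices even if the latent variables are not identifiable.

Total dimension does not determine width. Hankel matrices $X_{nm}=c_{n+m}\in[-1,1]$ of size $N\times N$ have dimension $2N-1$, as rank-one matrices do. An $s\times t$ submatrix has at most $\min(st,2N)$ degrees of freedom. For $k=\lfloor\sqrt N\rfloor$, rows $1,\dots,k$ and columns $k,2k,\dots,k^2$ span an unconstrained submatrix. The width is therefore $\Theta(\sqrt N)$.

**Decoders that pool.** The decoder of Hartford et al. may also average channels over rows, columns and the whole matrix. Suppose it pools $H$ channels in total. Its output at $(n,m)$ is then a function of $z_n$, $w_m$ and the averages that reach that cell. Appending these averages to the factors gives an FEA in our sense of width $K+2H$. Our lower bounds thus apply to $K+2H$, while our upper bounds hold with $H=0$.

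**Encoders made of exchangeable layers.** With identifiers, such layers approximate every encoder. Entrywise layers place $X_{nm}$ in a channel determined by its two indices. A global mean then shows the whole matrix to every cell, and further entrywise layers approximate any continuous function of that matrix and the indices.

### 2.1 Sparse Inputs

Sparse matrices show that the upper bound in (1) is sharp up to its additive constant.

**Proposition 2.2.** *Let $\mathcal M$ consist of the matrices in $[0,1]^{N\times(2k+1)}$ with at most $k$ nonzero entries per row, where $k\ge1$ and $N\ge4k^2$. Then $\rho\le k$ and $K(\mathcal M^{\rm id})\ge2k$.*

## 3. Low-Rank Matrix Factorization

Let $\mathcal L_r$ be the set of matrices in $[-1,1]^{N\times N}$ of rank at most $r$, with $N\ge2$. Section 3.1 applies Theorem 2.1 to such matrices, and Section 3.2 restricts the decoder.

### 3.1 With and Without Identifiers

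The $s\times t$ matrices of rank at most $r$ have dimension at most $r(s+t)$, and $\dim\mathcal L_r=r(2N-r)$. Hence $r-1<\rho\le r$ when $2N>r^2$.

**Corollary 3.1.** *If $2N>r^2$, then $r\le K(\mathcal L_r^{\rm id})\le2r+3$.*

Without identifiers, a symmetry of the input can force two different columns to share a factor. Excluding symmetric inputs does not restore bounded width.

**Proposition 3.2.** *For even $N$ there is a family $\mathcal F\subset\mathcal L_1$ without features, no member of which is fixed by a nontrivial permutation of rows and columns, such that $N/2\le K(\mathcal F)\le4N+5$.*

### 3.2 Stable Decoders

The factors behind Corollary 3.1 use many digits. We now show that they must. Allow different widths $K_N,K_M\ge1$ for rows and columns. For $\Lambda\ge2$, call an FEA *$\Lambda$-stable* if its factors have coordinates in $[-1,1]$ and $g$ is $\Lambda$-Lipschitz in the maximum norm. The RMSE of a reconstruction $\hat X$ is $\|X-\hat X\|_F/N$.

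**Theorem 3.3.** *The following hold with identifiers, and all constants are absolute.*

*(a) If $g(z,w)=\langle z,w\rangle$ and the RMSE is below $1/4$ on all of $\mathcal L_1$, then the width is at least $N/2$.*

*(b) If a $\Lambda$-stable FEA has RMSE at most $1/8$ on all of $\mathcal L_1$, then $K_NK_M\log^2\Lambda=\Omega(N)$.*

*(c) For all $1\le r,k\le N$ and $\varepsilon\in(0,1)$, there is an $\varepsilon$-accurate $\Lambda$-stable FEA on $\mathcal L_r$ with*
$$K_N=O(rk\log N),\qquad K_M=O\big(r(N/k)\log N\big),\qquad\Lambda=(N/\varepsilon)^{O(1)}.$$

At fixed rank and accuracy, (b) and (c) match up to logarithms along the whole trade-off between the two widths. At bounded width, (b) forces $\Lambda\ge e^{\Omega(\sqrt N)}$. In particular, no fixed ReLU network with mean pooling and bounded input features factorizes all rank-one matrices of all sizes.

### 3.3 Related Literature

The least latent dimension has been studied for sets (Wagstaff et al., 2019; Amir et al., 2023) and for ordinary autoencoders (Batson et al., 2021; Kvalheim & Sontag, 2023). In these works one decoder reads the entire code. Srinivasan & Ribeiro (2020) explain how symmetry limits equivariant node embeddings, and Dym et al. (2024) give obstructions to continuous canonicalization. We know of no earlier $o(N)$ upper bound on the width of a continuous factorization of all rank-one matrices.

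The closest discrete question is the implicit graph conjecture of Kannan et al. (1992). It proposed that a hereditary graph class with $O(\log n)$ bits of information per vertex has $O(\log n)$-bit vertex labels that determine adjacency. Hatami & Hatami (2022) refuted it. Inequality (1) says that the analogous statement with dimension in place of bits is true. Our density also resembles the one that governs graph orientations of small out-degree (Hakimi, 1965).

Our main tool is Goodwillie's (1992) higher Blakers–Massey theorem. Using it to push a map off many subspaces at once is the idea of multiple disjunction (Goodwillie & Klein, 2015). Encoding grid cells in few real coordinates goes back to Kolmogorov (1957). The Hankel lower bound is the usual counting argument for simultaneous messages (Babai et al., 2003).

Theorem 3.3(b) rests on a topological form of the inequality of Figiel et al. (1977). Frick et al. (2026) asked for such an inequality, and Zhang (2026) proves one for simplicial complexes. We also recall, but have not verified, a Morse-theoretic proof by Frick, Hosseini and coauthors. We prove the variant that we need as Lemma B.1 and claim no novelty for it. The column sketches in part (c) are a robust form of the rank condensers of Gabizon & Raz (2008).

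## 4. Extension to Tensors

Let $V=V_1\sqcup\dots\sqcup V_D$ be the set of objects, with $D\ge2$. A *cell* $e=(v_1,\dots,v_D)$ contains one object from each set, and a tensor has an entry $X_e$ for each cell. The encoder outputs $z_v\in\mathbb R^K$ for each object, and the decoder predicts $X_e$ by $g(z_{v_1},\dots,z_{v_D})$. The definitions of families, $K$, $\rho$ and $\nu$ carry over. A naming must separate the objects within each $V_d$.

**Theorem 4.1.** *Every family of tensors satisfies $\rho\le K\le2\lceil\rho\rceil+4\nu+3$. If no member has two equal parallel slices, then also $K\ge\nu$.*

With identifiers, CP models of rank $r$ with bounded factors therefore have width at most $2r+3$, for every order $D$. Tucker models behave differently. At multilinear rank $(r,\dots,r)$, an $r\times\dots\times r$ sub-tensor is unconstrained, so the width is at least $r^{D-1}/D$.

To prove the upper bound, we first give each object a long label. We then deform the labels so that each avoids a set $\Delta$ of codimension $q$, whose complement can be rounded to a complex of dimension $q-1$. General position would allow this only for families of dimension below $q$. The first proposition shows that, once all smaller sets of objects have been handled compatibly, $s$ objects can accommodate about $qs$ parameters.

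**Proposition 4.2.** *Let $|S|=s\ge1$ and $q\ge2$. Let $\Delta\subset\mathbb R^J$ be a locally finite union of affine subspaces of codimension $q$, and let $\Omega\subset(\mathbb R^J)^S$ be nonempty, open and convex. Put $I=[0,1]^S$ and $I_0=\{t\in I:\min_vt_v=0\}$. Call a continuous map $a(y,t)$ into $\Omega$ admissible if $a_v(y,t)\notin\Delta$ whenever $t_v=1$.*

*If $i\le(q-2)s+1$, then every admissible map on $(\mathbb B^i\times I_0)\cup(\partial\mathbb B^i\times I)$ extends to an admissible map on $\mathbb B^i\times I$.*

The second proposition applies this to every sub-array in turn. Labels for $S$ are built from the sub-array on $S$ alone, so the density supplies the required bound on $i$.

**Proposition 4.3.** *Let $p$ be a naming with values in a polyhedron $P\subset\mathbb R^c$ of dimension $\nu$, and write $p_e=(p_{v_1},\dots,p_{v_D})$. Let $\Pi\cong\mathbb R^J$ be the space of polynomials on $(\mathbb R^c)^D$ of degree at most twice the number of cells. Let $\Delta\subset\Pi$ be as above, with $q=\lceil\rho\rceil+\nu+2$.*

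*For every $\eta>0$ there is a continuous equivariant map $a:\mathcal F\to(\Pi\setminus\Delta)^V$ such that, for every input and every cell,*
$$\Big|X_e-\sum_{v\in e}a_v(p_e)\Big|<\eta .$$

## Conclusion

We have determined the width of inductive factorization up to constant factors, for all families with identifiers and all families without repeated slices. It is governed by the degrees of freedom per object in the densest sub-array and by the dimension needed to tell objects apart. With identifiers, matrices of fixed rank have bounded width, but a polynomially stable decoder needs width about $\sqrt N$.

These are worst-case statements, and the inputs that witness the lower bounds may be rare under a given distribution. We leave open exact reconstruction, families with repeated slices and no identifiers, and the dependence on $r$ in Theorem 3.3.

## References

- Amir, T., Gortler, S., Avni, I., Ravina, R., Dym, N. Neural injective functions for multisets, measures and graphs via a finite witness theorem. *NeurIPS*, 2023.
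- Babai, L., Gál, A., Kimmel, P., Lokam, S. Communication complexity of simultaneous messages. *SIAM J. Comput.*, 2003.
- Baraniuk, R., Davenport, M., DeVore, R., Wakin, M. A simple proof of the restricted isometry property for random matrices. *Constr. Approx.*, 2008.
- Batson, J., Haaf, C. G., Kahn, Y., Roberts, D. Topological obstructions to autoencoding. arXiv:2102.08380, 2021.
- Candès, E., Plan, Y. Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. *IEEE Trans. Inf. Theory*, 2011.
- Dym, N., Lawrence, H., Siegel, J. Equivariant frames and the impossibility of continuous canonicalization. *ICML*, 2024.
- Figiel, T., Lindenstrauss, J., Milman, V. The dimension of almost spherical sections of convex bodies. *Acta Math.*, 1977.
- Frick, F., Hosseini, K., Vasileuski, A. A $\mathbb Z_2$-topological framework for sign-rank lower bounds. arXiv:2604.01510, 2026.
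- Gabizon, A., Raz, R. Deterministic extractors for affine sources over large fields. *Combinatorica*, 2008.
- Goodwillie, T. Calculus II: analytic functors. *K-Theory*, 1992.
- Goodwillie, T., Klein, J. Multiple disjunction for spaces of smooth embeddings. *J. Topol.*, 2015.
- Hakimi, S. On the degrees of the vertices of a directed graph. *J. Franklin Inst.*, 1965.
- Hartford, J., Graham, D., Leyton-Brown, K., Ravanbakhsh, S. Deep models of interactions across sets. *ICML*, 2018.
- Hatami, H., Hatami, P. The implicit graph conjecture is false. *FOCS*, 2022.
- Kannan, S., Naor, M., Rudich, S. Implicit representation of graphs. *SIAM J. Discrete Math.*, 1992.
- Kolmogorov, A. On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition. *Dokl. Akad. Nauk SSSR*, 1957.
- Kvalheim, M., Sontag, E. Why should autoencoders work? arXiv:2310.02250, 2023.
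- Milnor, J. *Morse Theory*. Princeton, 1963.
- Segal, G. Classifying spaces and spectral sequences. *Publ. Math. IHÉS*, 1968.
- Srinivasan, B., Ribeiro, B. On the equivalence between positional node embeddings and structural graph representations. *ICLR*, 2020.
- van den Dries, L. *Tame Topology and O-minimal Structures*. Cambridge, 1998.
- Wagstaff, E., Fuchs, F., Engelcke, M., Posner, I., Osborne, M. On the limitations of representing functions on sets. *ICML*, 2019.
- Zhang, G. Sharp logarithmic-product bounds for list replicability of sign matrices. arXiv:2611.10408, 2026.

## A. Notation

- $\mathbb B^i$ is the closed $i$-ball, and $\mathbb S^{d-1}$ is the unit sphere in $\mathbb R^d$.
- $\operatorname{soft}_\eta(x)=\operatorname{sign}(x)\max(|x|-\eta,0)$.
- $\|a\|_\infty$ is the largest absolute coefficient in a tuple of polynomials.
- A map is *$k$-connected* if its homotopy fibres are $(k-1)$-connected.
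- An *$S$-cube* $\mathcal C$ is a diagram of spaces indexed by the subsets of $S$.
- The cube is *$k$-cartesian* if $\mathcal C(\emptyset)\to\operatorname{holim}_{U\ne\emptyset}\mathcal C(U)$ is $k$-connected.
- It is *$k$-cocartesian* if $\operatorname{hocolim}_{U\ne S}\mathcal C(U)\to\mathcal C(S)$ is $k$-connected.

## B. Proofs

### B.1 Proof of Proposition 4.2

We use the following result.

**Theorem (Goodwillie, 1992, Theorem 2.5).** *Let $\mathcal C$ be an $S$-cube with $|S|=s\ge1$. Suppose that for each nonempty $T\subseteq S$, its restriction to the subsets of $T$ is $k(T)$-cocartesian, and that $k(U)\le k(T)$ for $U\subseteq T$. Then $\mathcal C$ is $k$-cartesian, where $k$ is the minimum of $1-s+\sum_\alpha k(T_\alpha)$ over the partitions $\{T_\alpha\}$ of $S$ into nonempty sets.*

Define a cube of open sets and inclusions by
$$\mathcal C(U)=\{a\in\Omega:\ a_v\notin\Delta\text{ for all }v\notin U\}.$$
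Fix $T\ne\emptyset$. The spaces $\mathcal C(U)$ with $U\subsetneq T$ are the intersections of the open sets $\mathcal C(T\setminus\{v\})$, $v\in T$. Their homotopy colimit is therefore equivalent to their union (Segal, 1968), which is
$$\mathcal C(T)\setminus\{a:\ a_v\in\Delta\text{ for all }v\in T\}.$$
The removed set is a locally finite union of affine subspaces of codimension $q|T|$. By general position, the inclusion of the union in $\mathcal C(T)$ is $(q|T|-1)$-connected. So we may take $k(T)=q|T|-1$. A partition has at most $s$ parts, and hence $\mathcal C$ is $k$-cartesian for
$$k=1-s+qs-s=(q-2)s+1.$$

Let $A(I)$ and $A(I_0)$ be the spaces of admissible maps $I\to\Omega$ and $I_0\to\Omega$. Admissibility says that the face $I^U=\{t:t_v=1\text{ for }v\notin U\}$ is sent into $\mathcal C(U)$, for every $U$. Thus $A(I)$ and $A(I_0)$ are the standard models of $\operatorname{holim}_U\mathcal C(U)$ and $\operatorname{holim}_{U\ne\emptyset}\mathcal C(U)$. Contracting $I$ to $(1,\dots,1)$ shows that the inclusion of constant maps $\mathcal C(\emptyset)\to A(I)$ is a homotopy equivalence. The restriction $A(I)\to A(I_0)$ is therefore $k$-connected.

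This restriction is also a Serre fibration. Indeed, $I$ is obtained from $I_0$ by attaching the faces $I^U$ in order of dimension, and each step is a pullback of the fibration $\operatorname{Map}(I^U,\mathcal C(U))\to\operatorname{Map}(\partial I^U,\mathcal C(U))$.

A $k$-connected Serre fibration has the lifting property for $\partial\mathbb B^i\subset\mathbb B^i$ whenever $i\le k$. That lifting property is the assertion. ∎

### B.2 Proof of Proposition 4.3

By compactness there is $\delta>0$ such that the names of distinct objects in the same $V_d$ are always at least $\delta$ apart. For nonempty $S\subseteq V$, let $C_S\subset P^S$ be the set of all assignments with this separation, and put
$$Y_S=\mathcal F_S\times C_S.$$
If $S$ contains no cell, $\mathcal F_S$ is a point. The set $Y_S$ is compact and semialgebraic, and
$$\dim Y_S\le(\rho+\nu)|S|\le(q-2)|S|. \tag{2}$$

There are restriction maps $Y_S\to Y_T$ for $T\subseteq S$. A *relabelling* is a bijection $S\to S'$ that respects the sets $V_d$. Since $\mathcal F$ is closed under permutations, it induces a homeomorphism $Y_S\to Y_{S'}$. The group $G_S$ of relabellings $S\to S$ acts freely on $Y_S$, because names are distinct.

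For $y=(X,p)\in Y_S$, $a\in\Pi^S$ and a cell $e\subseteq S$, write
$$\operatorname{res}_e(y,a)=X_e-\sum_{v\in e}a_v(p_e).$$
This is affine in $a$. By induction on $|S|$ we construct continuous maps $a^S:Y_S\times[0,1]^S\to\Pi^S$ that commute with relabellings and satisfy:

1. $|\operatorname{res}_e(y,a^S(y,t))|<\eta$ for all cells $e\subseteq S$.
2. If $t_v=1$, then $a^S_v(y,t)\notin\Delta$.
3. If $t_v=1$ and $T=\{w:t_w>0\}$, then $a^S_v(y,t)=a^T_v(y|_T,t|_T)$.

The proposition then follows by taking $a(x)=a^V\big((X,p(x)),(1,\dots,1)\big)$. At each stage it suffices to construct a $G_S$-equivariant map for one $S$ in each relabelling class.

**Step 1: the map on $Y_S\times I_0$.** Where $t\in I_0$ and $t_v=1$, define $b_v(y,t)$ by the right side of condition 3, in which $T\ne S$. On each closed piece $\{t_w=0\}$, this agrees with $a_v^{S\setminus\{w\}}$ by induction. Hence $b_v$ is continuous. If $|S|=1$, nothing is prescribed.

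Extend each $b_v$ to $Y_S\times I_0$ by Tietze's theorem, and average $b=(b_v)_v$ over $G_S$ to make it equivariant. The prescribed values were already equivariant, so they do not change.

We now correct the residuals. Put $m_e(t)=\sum_{v\in e}(1-t_v)$. Where $m_e=0$, condition 1 for $T$ gives $|\operatorname{res}_e(y,b)|<\eta$. By compactness, we can choose $\eta_1\in(0,\eta)$ such that $|\operatorname{res}_e(y,b)|<\eta_1$ there, for every $e$. Then
$$\sigma_e=\operatorname{soft}_{\eta_1}\big(\operatorname{res}_e(y,b)\big)$$
vanishes on a neighbourhood of $\{m_e=0\}$. So $\sigma_e/m_e$ extends continuously by zero.

The points $p_e$ are distinct. The polynomial
$$\ell_e(\xi)=\prod_{e'\subseteq S,\ e'\ne e}\frac{\|\xi-p_{e'}\|^2}{\|p_e-p_{e'}\|^2}$$
lies in $\Pi$, depends continuously on $y$, equals 1 at $p_e$, and vanishes at every other $p_{e'}$. On $Y_S\times I_0$ set
$$a^S_v=b_v+(1-t_v)\sum_{e\ni v}\frac{\sigma_e}{m_e}\,\ell_e .$$
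Then $\operatorname{res}_e(y,a^S)=\operatorname{res}_e(y,b)-\sigma_e$, which has absolute value at most $\eta_1$. The map is equivariant. It has $a^S_v=b_v$ where $t_v=1$, so conditions 2 and 3 hold on $Y_S\times I_0$. Outside $I_0$, condition 3 imposes nothing.

**Step 2: extension to $Y_S\times I$.** Choose $B$ with $\|a^S\|_\infty<B$ on $Y_S\times I_0$, and put
$$\gamma=\frac{\eta-\eta_1}{2\dim Y_S+3}.$$
The quotient $Y_S/G_S$ is compact and semialgebraic, so it can be triangulated (van den Dries, 1998). Lift a triangulation to $Y_S$, taking it so fine that:

- each simplex is disjoint from its nontrivial translates;
- $|\operatorname{res}_e(y,a)-\operatorname{res}_e(y',a)|<\gamma$ whenever $y,y'$ share a simplex and $\|a\|_\infty\le B$.

We extend over $\tau\times I$ for the simplices $\tau$ in order of dimension. Over $i$-simplices we maintain condition 2, the bound $\|a^S\|_\infty<B$, and the bound $|\operatorname{res}_e|\le\eta_1+(2i+2)\gamma$.

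Let $\tau$ be an $i$-simplex. Fix $y_\tau\in\tau$ and consider the open convex set
$$\Omega=\big\{a\in\Pi^S:\ \|a\|_\infty<B,\ \ |\operatorname{res}_e(y_\tau,a)|<\eta_1+(2i+1)\gamma\text{ for all }e\subseteq S\big\}.$$
On $(\tau\times I_0)\cup(\partial\tau\times I)$ the map is already defined, with residuals at most $\eta_1+2i\gamma$. It therefore takes values in $\Omega$, and it is admissible. By (2), Proposition 4.2 extends it admissibly to $\tau\times I$. Passing from $y_\tau$ to another point of $\tau$ changes each residual by less than $\gamma$, so the bounds are maintained.

Do this for one simplex in each orbit, and transport the result by $G_S$. The final residuals are at most $\eta_1+(2\dim Y_S+2)\gamma<\eta$, which is condition 1. ∎

### B.3 Proof of Theorem 4.1

**Upper bound.** Assume $\nu<\infty$ and fix $\varepsilon>0$. Take $p,P,\Pi,q$ as in Proposition 4.3. Since $P$ is bounded, there is $h>0$ such that changing all coefficients by at most $h$ changes each sum $\sum_{v\in e}a_v(p_e)$ by at most $\varepsilon/2$.

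Call the points of $h(\mathbb Z+\frac12)$ *walls*. Let $\Delta$ consist of the polynomials with at least $q$ coefficients on walls. It is a locally finite union of affine subspaces of codimension $q$. Apply Proposition 4.3 with $\eta=\varepsilon/2$.

By compactness there is $\theta\in(0,h/2)$ such that every $a_v(x)$ has at most $q-1$ coefficients within $\theta$ of a wall. Let $\phi:\mathbb R\to\mathbb R$ round to the nearest multiple of $h$, except within $\theta$ of a wall, where it interpolates linearly. Apply $\phi$ to every coefficient. At most $q-1$ of the results lie outside $h\mathbb Z$. So $\phi(a_v(x))$ lies in a fixed finite subcomplex $Q$ of the $(q-1)$-skeleton of the cubical grid.

The pair $(p_v,\phi(a_v))$ thus lies in the compact polyhedron $P\times Q$, of dimension at most $j=\lceil\rho\rceil+2\nu+1$. Every such polyhedron embeds in $\mathbb R^{2j+1}$. Let $z_v$ be the image of the pair under a fixed embedding.

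The function
$$\big((p_1,a_1),\dots,(p_D,a_D)\big)\longmapsto\sum_{d=1}^Da_d(p_1,\dots,p_D)$$
is continuous on the embedded copy of $(P\times Q)^D$. Extend it to a decoder by Tietze's theorem. The resulting FEA is $\varepsilon$-accurate and has width $2j+1=2\lceil\rho\rceil+4\nu+3$.

**Lower bounds.** We use the following test.

(∗) *If $x:\mathbb S^{d-1}\to\mathcal F$ is continuous, and $x(\xi)$ and $x(-\xi)$ have different sub-arrays on $S$ for every $\xi$, then $K|S|\ge d$.*

To prove it, note that by compactness there is $\varepsilon>0$ such that the two sub-arrays always differ by more than $2\varepsilon$ in some entry. If $K|S|<d$, the Borsuk–Ulam theorem gives a $\xi$ at which $x(\xi)$ and $x(-\xi)$ have the same factors on all of $S$. The FEA is then not $\varepsilon$-accurate.

Now let $d=\dim\mathcal F_S\ge1$. By definable choice and cell decomposition (van den Dries, 1998), the map $\mathcal F\to\mathcal F_S$ has a continuous section over some embedded $d$-ball. Applying (∗) to its boundary gives $K\ge d/|S|$. Hence $K\ge\rho$.

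Finally, suppose parallel slices are never equal. By compactness there is $\varepsilon>0$ such that any two of them differ by more than $2\varepsilon$ in some entry. An $\varepsilon$-accurate encoder must give them different factors. It is therefore a naming with values in a $K$-dimensional cube, and $\nu\le K$. ∎

### B.4 Proof of Theorem 2.1

Take $D=2$ in Theorem 4.1. ∎

### B.5 Proof of Proposition 2.2

A submatrix with $s$ rows has at most $ks$ degrees of freedom, so $\rho\le k$.

The $N\times(2k+1)$ matrices with zero row sums form a space of dimension $2kN$. For $A$ on a small sphere about the origin of this space, let $A'$ be obtained by subtracting from each row its median. Let $f(A)$ be the positive part of $A'$. Then $f$ is continuous, $f(A)\in\mathcal M$, and $f(A)-f(-A)=A'\ne0$.

By (∗), $K(N+2k+1)\ge2kN$. For $N\ge4k^2$ this gives $K>2k-1$. ∎

### B.6 Proof of Proposition 3.2

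Put $h=N/2$ and index rows and columns by $\pm1,\dots,\pm h$. For $\xi\in\mathbb S^{h-1}$ let $X(\xi)=uv^{\mathsf T}$, where
$$u_n=\frac{n+\xi_{|n|}/4}{h+1},\qquad v_m=\frac mh .$$
Let $\mathcal F$ consist of these matrices and their permutations.

We have $X(-\xi)_{n,m}=X(\xi)_{-n,-m}$. By equivariance, the map $\xi\mapsto w_h(X(\xi))-w_{-h}(X(\xi))$ is odd. If $K<h$, it has a zero. The columns $u$ and $-u$ then get the same reconstruction, so the error is at least $\|u\|_\infty\ge3/8$. Hence $K\ge N/2$.

For the upper bound, name column $m$ by its sorted list of entries $c_m\in\mathbb R^N$. The entries of $u$ are strictly increasing and $\xi\ne0$, so $\operatorname{sort}(u)\ne\operatorname{sort}(-u)$. This separates columns $m$ and $-m$. All other pairs of columns have different norms. Name row $n$ by
$$\sum_mX_{nm}c_m=u_n\Big(\sum_{m>0}v_m^2\Big)\big(\operatorname{sort}(u)-\operatorname{sort}(-u)\big).$$
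These names are also distinct. Thus no member has a nontrivial symmetry, and $\nu\le N$. Since $\rho\le1$, Theorem 2.1 gives $K\le4N+5$. ∎

### B.7 Proof of Theorem 3.3

**Lemma B.1.** *Let $A\in[-1,1]^{J_1\times J_2}$. Let $\lambda$ and $\mu$ be continuous odd maps from $\mathbb S^{d-1}$ to the $\ell_1$ unit balls of $\mathbb R^{J_1}$ and $\mathbb R^{J_2}$. If $\lambda^{\mathsf T}A\mu\ge\gamma>0$ everywhere, then*
$$d-1\le16\gamma^{-2}\ln(2J_1)\ln(2J_2).$$

*Proof.* Double the indices by putting $\bar A_{(i,s),(j,t)}=stA_{ij}$ for $s,t\in\{\pm1\}$. Let $\Sigma$ be the product of the open probability simplices on the two doubled index sets. Flipping all signs is an isometric involution of $\Sigma$.

Multiply $\lambda$ and $\mu$ by $0.9$. Then put
$$x_{(i,s)}=\max(s\lambda_i,0)+\frac{1-\|\lambda\|_1}{2J_1},$$
and define $y$ from $\mu$ in the same way. This gives an equivariant map $\mathbb S^{d-1}\to\Sigma$, on whose image $x^{\mathsf T}\bar Ay\ge0.81\gamma$.

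Let $\beta_i=\gamma/(4\ln(2J_i))$, let $\operatorname{Ent}$ denote Shannon entropy, and define the invariant function
$$F(x,y)=x^{\mathsf T}\bar Ay+\beta_1\operatorname{Ent}(x)+\beta_2\operatorname{Ent}(y)+\kappa\Big(\sum\ln x_i+\sum\ln y_j\Big).$$
For small $\kappa>0$, we have $F>0.75\gamma$ on the image of the sphere. The superlevel sets of $F$ are compact. At fixed points of the involution the first term vanishes, so $F\le\gamma/2$. Hence $W=\{F>\gamma/2\}/\mathbb Z_2$ is a flat manifold with a double cover.

Rescale tangent coordinates by $\sqrt{x_i/\beta_1}$ and $\sqrt{y_j/\beta_2}$. The Hessian of $F$ is then at most the quadratic form
$$2\xi^{\mathsf T}E\zeta-\|\xi\|^2-\|\zeta\|^2,\qquad E_{ij}=\bar A_{ij}\sqrt{\frac{x_iy_j}{\beta_1\beta_2}}.$$
Put $h=1/(\beta_1\beta_2)$. Since $\|E\|_F^2\le h$, at most $h$ singular values of $E$ are 1 or larger. So at every point, the Hessian is negative definite on a subspace of codimension at most $h$.

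This is an open condition. We can therefore approximate $F$ on $W$, in the strong $C^2$ topology, by a Morse function $F'$ with the same property and with $|F'-F|<0.05\gamma$. Choose a regular value $c\in(0.6\gamma,0.7\gamma)$. The set $W'=\{F'\ge c\}$ is compact and contains the image of the sphere. All critical points of $-F'$ have index at most $h$, so $W'$ is homotopy equivalent to a complex of dimension at most $h$ (Milnor, 1963, §3).

The induced map $\mathbb{RP}^{d-1}\to W'$ pulls the class of the double cover back to the generator of $H^1(\mathbb{RP}^{d-1};\mathbb Z_2)$. The $(d-1)$-th power of that generator is nonzero. Hence $d-1\le h$. ∎

**Parts (a) and (b).** Let $d=\lceil N/2\rceil$. For $\xi\in\mathbb S^{d-1}$, evaluate the polynomial with coefficient vector $\xi$ at $1,\dots,N$. At least $N-d+1\ge d$ of the values are nonzero. Divide them by the $d$-th largest absolute value and clip to $[-1,1]$. This gives a continuous odd map $u(\xi)$ with $N/2\le\|u\|_2^2\le N$.

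The matrix $X=uu^{\mathsf T}\in\mathcal L_1$ is even in $\xi$, and so are its factors. If the RMSE is $\sigma$, then
$$\frac1{N^2}\sum_{n,m}u_nu_m\,g(z_n,w_m)\ \ge\ \frac14-\sigma. \tag{3}$$

For (a), inequality (3) shows that the odd map $\xi\mapsto\sum_nu_nz_n\in\mathbb R^K$ never vanishes. The Borsuk–Ulam theorem gives $K\ge d$.

For (b), clip $g$ to $[-1,1]$, which increases neither its error nor its Lipschitz constant. Choose a partition of unity $\{\phi_i\}$ on $[-1,1]^{K_N}$ with $J_1\le(O(\Lambda))^{K_N}$ members, each supported within $1/(16\Lambda)$ of a point $\alpha_i$ of the cube. Choose $\{\psi_j\}$, $\alpha'_j$ and $J_2$ likewise for columns. Put
$$A_{ij}=g(\alpha_i,\alpha_j'),\qquad\lambda_i=\frac1N\sum_nu_n\phi_i(z_n),\qquad\mu_j=\frac1N\sum_mu_m\psi_j(w_m).$$
The maps $\lambda$ and $\mu$ are continuous and odd, with $\ell_1$ norm at most 1. The value $\lambda^{\mathsf T}A\mu$ is within $1/16$ of the left side of (3), so it is at least $1/16$. Lemma B.1 gives $N=O(K_NK_M\log^2\Lambda)$.

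**Part (c).** We use three standard facts, the first two from Baraniuk et al. (2008) and the third from Candès & Plan (2011).

- A matrix $L$ with $\ell$ rows and independent entries $\pm\ell^{-1/2}$ satisfies $\|Lx\|\ge\|x\|/2$ on a fixed subspace of dimension at most $r$, except with probability at most $e^{Cr-c\ell}$. Here $C,c>0$ are absolute.
- Some linear map $\Phi:\mathbb R^N\to\mathbb R^{O(k\log N)}$ preserves the norms of all $2k$-sparse vectors within a factor 2.
- Some linear map $\Psi:\mathbb R^{k\times k}\to\mathbb R^{O(rk)}$ preserves the Frobenius norms of all matrices of rank at most $2r$ within a factor 2.

Draw independent $\ell\times k$ matrices $L_1,\dots,L_N$ as in the first fact. Each has norm at most $\sqrt k$. The orthonormal $k\times\min(r,k)$ frames have a $1/(4\sqrt k)$-net in operator norm of size at most $(9N)^{kr}$. The probability that $k$ of the $L_m$ fail on the span of some one net point is at most
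$$(9N)^{kr}N^ke^{k(Cr-c\ell)}.$$
This is below 1 for some $\ell=O(r\log N)$. We can therefore fix the $L_m$ so that, for every subspace $U\subseteq\mathbb R^k$ of dimension at most $r$,
$$\|L_mx\|\ge\|x\|/4\ \text{ on }U,\quad\text{for all but at most }k\text{ indices }m. \tag{4}$$

Cut $X\in\mathcal L_r$ into $\lceil N/k\rceil$ strips of $k$ rows, padding with zeros. For a strip $Y$ with columns $y_m$, put $\Gamma=YY^{\mathsf T}$, $\delta=\varepsilon/2$, and
$$\hat y_m=\Gamma L_m^{\mathsf T}\big(L_m\Gamma L_m^{\mathsf T}+\delta^2\mathrm{Id}\big)^{-1}L_my_m. \tag{5}$$
With $Z=L_mY$, the vector $L_m(y_m-\hat y_m)$ is a column of $\delta^2(ZZ^{\mathsf T}+\delta^2\mathrm{Id})^{-1}Z$. Its norm is therefore at most
$$\max_{\sigma\ge0}\frac{\delta^2\sigma}{\sigma^2+\delta^2}=\frac\delta2.$$
Also, $y_m-\hat y_m$ lies in the column space of $Y$. By (4), $\|y_m-\hat y_m\|\le\varepsilon$ for all but at most $k$ columns. So for each row $n$ of the strip, the vector
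$$s_n=\Big(\operatorname{soft}_\varepsilon\big(X_{nm}-(\hat y_m)_n\big)\Big)_{m\le N}$$
is $k$-sparse. Define the factors by
$$z_n=(n,\ \Psi\Gamma,\ \Phi s_n),\qquad w_m=\big(m,\ (L_my_m)_{\text{all strips}}\big).$$
They are continuous in $X$ and have the stated widths.

The number $(\hat y_m)_n+(s_n)_m$ is within $\varepsilon$ of $X_{nm}$. We check that it is an $(N/\varepsilon)^{O(1)}$-Lipschitz function of $(z_n,w_m)$ on the set of pairs that occur. For fixed indices, $\Gamma$ and $s_n$ are 2-Lipschitz functions of their sketches in the Euclidean norm. In (5), the inverse has norm at most $\delta^{-2}$ and all other factors are polynomially bounded, which gives the bound. Pairs with different indices are at distance at least 1, and their outputs lie in $[-2,2]$.

A real-valued Lipschitz function extends to the whole space with the same constant, and we take this extension as $g$. All factor coordinates are bounded by $(N/\varepsilon)^{O(1)}$, so rescaling them into $[-1,1]$ keeps $\Lambda$ polynomial. ∎
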